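# A three-coefficient threshold for noise cancellation in regression trees

Claude

*Autonomous unpublished manuscript*

A regression tree chooses its splits from the responses that it then fits, so it might place them where the noise cancels. We show that the possible gain depends on the number of coefficients fitted in each leaf. We assume Gaussian noise, a design density bounded above and below on $[0,1]^d$, and leaves with at least a constant times $d\log n$ observations. With three or more coefficients and $d$ fixed, no split rule beats a fixed grid by more than a constant factor, even if it sees the noise. This holds at every smooth regression function satisfying a nondegeneracy condition. For linear fits on exactly two regressors, the best squared error at such a curved function of $d\ge3$ variables has exact order $n^{-2/(d+1)}$. Two coefficients behave differently. Given a uniform design with $s\ge3$ relevant predictors and polylogarithmically many irrelevant ones, a one-regressor linear tree attains $n^{-2/(s+1/2)+\eta}$, for any prescribed $\eta>0$. At nondegenerate curved functions the exponent $2/(s+1/2)$ is optimal, and this tree beats every two-regressor linear tree by a power of $n$.

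**Keywords:** Honesty, lower bound, piecewise linear, random walk, regression tree

## 1. Introduction

A remark attributed to Kakutani sums up the theorem of Pólya (1921): a drunk man will find his way home, but a drunk bird may be lost forever. A similar distinction arises in regression trees. As a split point moves, the noise in the $p$ least squares equations of a leaf performs a random walk in $p$ dimensions. Can the splits be chosen so that all these walks stop near zero?

The question matters for the trees of Kim *et al.* (2007), which use only one or two regressors in each leaf so that the fit can be plotted. Those authors give a consistency theorem, without a rate, for two-regressor polynomial fits. We ask for the best rate that any choice of splits and regressors could deliver.

Take $g(\mathbf x)=e^{x_1}+e^{x_2}+e^{x_3}$ as an example. On the best fixed grids, a one-regressor linear tree has squared error of order $n^{-4/9}$, and a two-regressor linear tree has the smaller error $n^{-1/2}$. Now add polylogarithmically many useless predictors and let the splits depend on the responses. The two-regressor error stays at $n^{-1/2}$, up to logarithms, whatever rule is used. The one-regressor error can be brought down to nearly $n^{-4/7}$, the minimax rate for twice differentiable functions of three variables (Stone, 1982). Table 1 gives the general exponents.

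**Table 1.** Optimal exponent of $1/n$ in the squared error, for a function of $s\ge3$ variables satisfying condition (C) of Section 2. The starred value is approached with a uniform design and polylogarithmically many irrelevant predictors.

| Leaf model | $p$ | Tree independent of the noise | Any tree |
|---|---|---|---|
| One regressor, linear | 2 | $2/(s+3/2)$ | $2/(s+1/2)$ * |
| One regressor, quadratic | 3 | $2/(s+4/3)$ | $2/(s+4/3)$ |
| Two regressors, linear | 3 | $2/(s+1)$ | $2/(s+1)$ |
| Two regressors, order $m\ge1$ | $\binom{m+2}{2}$ | $2/(s+\frac2{m+1})$ | $2/(s+\frac2{m+1})$ |

The closest earlier result is that of Tan *et al.* (2022). They prove a lower bound of order $n^{-2/(s+2)}$ for piecewise constant trees on additive models. It covers all split rules, but only for *honest* trees, whose partition is learned from a separate sample. The third column of Table 1 is a routine extension of their bias–variance argument. Our contribution is the last column.

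The lower bounds known to us that dispense with honesty concern greedy algorithms or particular stopping rules (Cattaneo *et al.*, 2022; Tan *et al.*, 2024; Xu *et al.*, 2026a). Upper bounds are available for optimized piecewise constant trees (Xu *et al.*, 2026b), and consistency for piecewise polynomial trees goes back to Chaudhuri *et al.* (1994). Minimax arguments cannot give our bounds, which hold at a single known function.

A heuristic count locates the threshold. A tree has about one split point per leaf. Moving it across a fraction $\delta^2$ of the leaf changes the standardized noise by about $\delta$, so it has about $\delta^{-2}$ distinguishable positions. Each position brings the noise below $\delta$ with probability about $\delta^p$. The product tends to zero exactly when $p\ge3$. The difficulty in making this rigorous is that leaves can have very different sizes, and small leaves can be spent to tune large ones.

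Section 2 defines the models. Section 3 proves that cancellation is impossible for $p\ge3$, and Section 4 deduces the rates. Section 5 constructs the cancelling trees for $p=2$. Section 6 notes what remains open.

## 2. Regression tree models

We observe independent pairs with $Y_i=g(\mathbf X_i)+\epsilon_i$, $i\le n$. The errors are standard normal and independent of the design. The density of $\mathbf X_i$ on $[0,1]^d$ lies between two fixed positive constants. The function $g$ is fixed and depends on the first $s$ coordinates. The dimension $d\ge s$ is fixed or grows at most like a power of $\log n$.

A *box* $t$ is a product of intervals. It has volume $|t|$ and contains $N_t$ observations. We write $i\in t$ for $\mathbf X_i\in t$.

Fix $1\le k<s$ and $m\ge1$. A *tree* $T$ is a partition obtained by recursive splits $x_j\le x$, together with a set of exactly $k$ regressors for each leaf. A *leaf polynomial* is a polynomial of total degree at most $m$ in $k$ regressors, so it has $p=\binom{k+m}{k}$ coefficients. The estimate $\hat g_T$ is the least squares leaf polynomial in each leaf. If $P_t$ is the hat matrix of leaf $t$, put
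$$\mathcal R(T)=\int(\hat g_T-g)^2\,dP_{\mathbf X},\qquad V(T)=\sum_{t\in T}\|P_t\epsilon\|^2 .$$

The tree is *admissible* if every leaf has $N_t\ge n_0=Ad\log n$, where $A$ is a large constant. For fixed $d$ this follows, with probability tending to one, from the leaf size condition in Theorem 1 of Kim *et al.* (2007). We impose no condition on depth, balance or shape. Positive constants $c,C$ may change from line to line and do not depend on $n$ or $d$.

We consider two kinds of function, each with an exponent $D$.

- **(L)** $g$ is linear with $s$ nonzero slopes. Then $D=s-k$.
- **(C)** $g\in C^{m+1}([0,1]^s)$, and neither $\partial_jg$ nor $\partial_j^{m+1}g$ has a zero, for any $j\le s$. Then $D=s-k+k/(m+1)$.

We use three standard tools.

1. A class of sets of VC dimension $v$ can be covered to within symmetric difference $x\le1$, under any probability measure, by $(C/x)^v$ of its members (Haussler, 1995). Boxes in $\mathbb R^d$ have $v=2d$.
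2. Let a process have sub-Gaussian increments in a metric with diameter $\Delta$ and covering numbers $\mathcal N(x)$. Put $I=\int_0^\Delta\sqrt{\log\mathcal N(x)}\,dx$. By Dudley's inequality, its oscillation has mean at most $CI$ and exceeds $C(I+y\Delta)$ with probability at most $2e^{-y^2}$ (Vershynin, 2018, Sec. 8.1).
3. A 1-Lipschitz function of a standard normal vector exceeds its mean by $y$ with probability at most $e^{-y^2/2}$.

**Lemma 1.** *If $A$ is large enough, then with probability tending to one the design has no ties, every box with $n|t|\ge Cn_0$ has $N_t\ge n_0$, and every box with $N_t\ge n_0/2$ satisfies*
$$cn|t|\le N_t\le Cn|t|,\qquad \sup_tq^2\le\frac{\Lambda}{N_t}\sum_{i\in t}q(\mathbf X_i)^2$$
*for all leaf polynomials $q$. Here $\Lambda\ge1$ is a constant.*

**Proof.** The relative deviation inequalities for VC classes (Boucheron *et al.*, 2005, Theorem 5.1) give, simultaneously for all boxes,
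$$cn|t|-Cd\log n\le N_t\le Cn|t|+Cd\log n.$$
This proves the claims about counts. By rescaling and equivalence of norms on polynomials, $|q|\ge\frac12\sup_t|q|$ on a sub-box of volume at least $c|t|$. For large $A$, this sub-box contains at least $cN_t$ observations. ∎

**Lemma 2.** *Assume (L) or (C). Let $t$ have sides $h_j$ and regressor set $S$. Let $e_t$ be the largest of the numbers $h_j$ ($j\le s$, $j\notin S$) and, under (C), $h_j^{m+1}$ ($j\le s$, $j\in S$). Some leaf polynomial $q_0$ has $\sup_t|g-q_0|\le Ce_t$, and every leaf polynomial $q$ has*
$$c|t|^{2/D}\le\sup_t(g-q)^2\le\frac C{|t|}\int_t(g-q)^2.$$

**Proof.** To obtain $q_0$, freeze the variables outside $S$ and take a Taylor polynomial.

Take a coordinate $j$ with $e_t=h_j^r$, where $r=1$ if $j\notin S$ and $r=m+1$ otherwise. Then $|\partial_j^r(g-q)|\ge c$. The $r$th difference of $g-q$ in that direction, with step $h_j/(r+1)$, therefore has absolute value at least $ce_t$. Hence the root mean square of $g-q$ on $t$ is at least $ce_t$. Since $|t|\le e_t^D$, the first inequality follows.

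For the second, use $\sup_t|g-q|\le Ce_t+\sup_t|q-q_0|$. The last term is at most $C$ times the root mean square of $q-q_0$, and hence at most $C$ times that of $g-q$. ∎

Call a tree *$M$-fine* if at least half of the observations lie in leaves with $N_t\le n/M$. Such a tree has at least $M/2$ leaves. Under (L) or (C), on the event of Lemma 1, admissible trees satisfy
$$\mathcal R(T)\ge cM^{-2/D}\ \text{ if $T$ is not $M$-fine},\qquad \mathcal R(T)\ge cV(T)/n.\tag{1}$$
The first bound holds because $\mathcal R(T)\ge c\sum_t(N_t/n)^{1+2/D}$. The second holds because $P_t\epsilon=P_t(\hat g_T-g)$ has squared norm at most $N_t\sup_t(\hat g_T-g)^2$. In the other direction, for any $g$, Lemma 1 applied to $\hat g_T-q$ gives
$$\sup_t(\hat g_T-g)^2\le C\Big\{\inf_q\sup_t(g-q)^2+\|P_t\epsilon\|^2/N_t\Big\}.\tag{2}$$

## 3. Noise retained by a tree

**Theorem 1.** *Let $p\ge3$ and $M\ge1$, and condition on a design satisfying Lemma 1. With probability at least $1-Ce^{-cM}$, every admissible $M$-fine tree satisfies*
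$$V(T)\ge c\,d^{-C}M.$$

**Proof.** Let $a=c_0/\log d$, where $c_0$ is a sufficiently small constant. In particular, $a\le1/400$. We assign each tree a resolution, approximate the tree at that resolution, and take a union bound over the approximations.

*Step 1. Choose the resolution.* For integers $j$, put $\rho_j=2^{-j}n$ and
$$\Psi_j=\sum_{t\in T}\log(1+N_t/\rho_j),\qquad \Phi_j=\sum_{t\in T}\frac{N_t}{N_t+\rho_j}.$$
The second sum is the derivative of the first with respect to $\log(1/\rho)$, and it is increasing. Hence $\Psi_{j+1}\ge\Psi_j+\Phi_j/2$.

For $j\le0$ we have $\Phi_j\ge\Psi_j/2$, whereas $\Phi_j/\Psi_j\to0$ as $j\to\infty$. So there is a smallest $j$ with $\Phi_j\le a\Psi_j$, and it is positive. By minimality,
$$\Psi_{j-l}\le(1+a/2)^{-l}\Psi_j\qquad(l\ge0).\tag{3}$$

Write $\rho=\rho_j$, $\psi=\lceil\Psi_j\rceil$ and $F=a\psi\ge\Phi_j$. As $T$ is $M$-fine,
$$\frac{n/2}{n/M+\rho}\le\Phi_j\le\frac{n}{4\rho}.$$
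Thus $\rho\le n/M$ and $F\ge\Phi_j\ge M/4$. It follows that $\Psi_j\ge M/(4a)\ge100M$ and $\Psi_j\ge0.99\psi$. Since $\Psi_0\ge\log2$ and $1/a\le4\psi$, inequality (3) also gives $j\le C\psi^2$.

Call $(j,\psi)$ the *type* of $T$. We will show that, for each type,
$$P\{\text{some tree of this type has }V(T)\le F/R\}\le2e^{-0.15\psi},\qquad R=4^{\lceil12/a\rceil}.\tag{4}$$
Because $R\le4d^C$, summing over $\psi\ge M$ and $j\le C\psi^2$ then proves the theorem. Fix a type from now on.

*Step 2. Prune and round.* Call a leaf *large* if $N_t\ge\rho$. The other leaves hold at most $2\rho F$ observations in all.

Prune from the root downward, using the original node counts. Keep a split if both children have at least $\rho$ observations. If just one does, delete the split and continue with that child's subtree. If neither does, make the node a leaf.

The new leaves correspond to disjoint nodes of $T$ with at least $\rho$ observations. Each such node contributes at least $1/2$ to $\Phi_j$, so there are $L\le2F$ new leaves. Distinct large leaves of $T$ lie inside distinct new leaves.

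Next, again from the root downward, lower each split point so as to round the number of observations going left down to a multiple of $\lceil\rho\rceil$. Empty nodes are allowed. Fewer than $\rho$ observations are diverted at each split, so at most $2\rho F$ change leaves. Let $T'$ be the result, and let $t'$ be its leaf corresponding to a large leaf $t$. Then
$$\sum_{t\text{ large}}N_{t\triangle t'}\le6\rho F,\qquad \sum_{u\in T'}\log(1+N_u/\rho)\le\psi+4F.\tag{5}$$

As a partition of the sample, $T'$ is determined by its shape, its split variables and the integers $b_u=\lfloor N_u/\lceil\rho\rceil\rfloor$. There are at most $4^L$ shapes. By (5), the number of possible vectors $(b_u)$ is at most
$$e^{1.1(\psi+4F)}\Big\{\sum_{b\ge0}(1+b)^{-1.1}\Big\}^L\le e^{1.1(\psi+4F)}\,11^L.$$

*Step 3. Select the leaves to test.* Let $K=12000$. Call $t$, and its partner $t'$, *tested* if
$$2\Lambda K\rho\le N_t\le R\rho\quad\text{and}\quad N_{t\triangle t'}\le K\rho.$$
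The untested leaves contribute little to $\Psi_j$.

- Those with $N_t<2\Lambda K\rho$ contribute at most $(1+2\Lambda K)F$, which is at most $0.01\psi$ for small $c_0$.
- For $x\ge R$ we have $\log(1+x)\le2\log(1+x/\sqrt R)$. By (3), those with $N_t>R\rho$ contribute at most $2\Psi_{j-\lceil12/a\rceil}\le0.01\psi$.
- By (5), at most $6F/K$ others are untested. Each contributes at most $\log(1+R)\le20/a$, for a total of at most $0.01\psi$.

Tested leaves have $N_t/2\le N_{t\cap t'}\le N_{t'}\le2N_t$. Therefore
$$\sum_{\text{tested}}\log(N_{t'}/\rho)\ge0.96\psi-2F\log4\ge0.9\psi.\tag{6}$$

The *skeleton* of $T$ consists of the sample partition $T'$, its tested leaves, and the regressors that $T$ uses in their partners. Since $F\log d=c_0\psi$, the number of skeletons is at most
$$\sum_{L\le2F}(88\,d^{k+1})^L\,e^{1.1(\psi+4F)}\le e^{1.15\psi}.\tag{7}$$

*Step 4. Compare a tree with its skeleton.* Fix a skeleton, and fix boxes representing its leaves. For a tested $t'$, choose a vector $\phi$ of $p$ leaf polynomials with $\sum_{i\in t'}\phi(\mathbf X_i)\phi(\mathbf X_i)^T=N_{t'}I$. For $b=t'$, or any possible partner $b=t$, put
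$$Z(b)=\sum_{i\in b}\epsilon_i\phi(\mathbf X_i).$$

Let $q=u^T\phi$ with $|u|=1$. By Lemma 1, the at most $N_t/(2\Lambda)$ observations in $t\setminus t'$ carry at most half of $\sum_{i\in t}q(\mathbf X_i)^2$. This sum is therefore at most $2N_{t'}\le4N_t$. It follows that
$$|\phi|\le2\sqrt\Lambda\ \text{ on }t\cup t',\qquad |Z(t)|\le2\sqrt{N_t}\,\|P_t\epsilon\|.\tag{8}$$

Lemma 1 also gives $|t\cap t'|\ge c|t|$, so every side of $t$ is at most $C$ times the corresponding side of $t'$. All possible partners thus lie in a fixed dilate of $t'$, which contains at most $C^dR\rho$ observations. Each partner differs from $t'$ in at most $K\rho$ of them. The bounds of Haussler and Dudley, applied to each coordinate of $Z$, give
$$E\sup_t|Z(t)-Z(t')|\le C\int_0^{C\sqrt\rho}\sqrt{d\log(C^dR\rho/x^2)}\,dx\le Cd\sqrt{\rho/a}.$$

Let $\Omega$ be the supremum of $\sum_{\text{tested}}|Z(t)-Z(t')|$ over trees with this skeleton. Its mean is at most $CdF\sqrt{\rho/a}$. In any one tree, an observation belongs to at most one $t$ and at most one $t'$. So by (5) and (8), $\Omega$ is a $C\sqrt{\rho F}$-Lipschitz function of $\epsilon$. Since $\psi=F/a$, Gaussian concentration gives
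$$\Omega\le CdF\sqrt{\rho/a}\tag{9}$$
except with probability $e^{-2\psi}$.

*Step 5. Bound the chance of cancellation.* Suppose that (9) holds and that a tree with this skeleton has $V(T)\le F/R$. By (8) and the Cauchy–Schwarz inequality, $\sum_{\text{tested}}|Z(t)|\le3F\sqrt\rho$. Hence
$$\sum_{\text{tested}}|Z(t')|\le HF\sqrt\rho,\qquad H=Cd/\sqrt a.\tag{10}$$

The vectors $Z(t')/\sqrt{N_{t'}}$ are independent and standard normal in $\mathbb R^p$. Such a vector $\zeta$ satisfies $Ee^{-x|\zeta|}\le(C/x)^p$ for all $x>0$. By Markov's inequality and (6), the probability of (10) is at most
$$e^F\prod_{\text{tested}}\big(CH\sqrt{\rho/N_{t'}}\big)^p\le\exp(Ca\psi\log H-0.45\,p\psi).$$
As $c_0\to0$, $a\log H\to0$ uniformly in $d\ge2$. Since $p\ge3$, the bound is at most $e^{-1.3\psi}$ for small $c_0$. Combining this with (7) and (9) proves (4). ∎

## 4. Prediction accuracy

Let $\mathcal R^*$ be the infimum of $\mathcal R(T)$ over admissible trees. It is taken after the sample is drawn, so a lower bound on $\mathcal R^*$ applies to every rule for splitting, pruning and choosing the $k$ regressors.

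### 4.1. *Three or more coefficients*

**Theorem 2.** *Let $p\ge3$ and assume (L) or (C). With probability tending to one,*
$$c\,d^{-C}n^{-2/(D+2)}\le\mathcal R^*\le Cn^{-2/(D+2)}.$$
*The upper bound is attained by a grid that does not depend on the data.*

**Proof.** Take $M=n^{D/(D+2)}$, so that $M^{-2/D}=M/n=n^{-2/(D+2)}$. The lower bound follows from (1) and Theorem 1.

For the upper bound, let $h=n^{-1/(D+2)}$ and use $x_1,\dots,x_k$ as regressors. Divide $x_{k+1},\dots,x_s$ into intervals of length about $h$. Under (C), also divide the regressors into intervals of length about $h^{1/(m+1)}$. There are $L\asymp h^{-D}$ leaves, and the tree is admissible by Lemma 1. By (2) and Lemma 2, $\mathcal R\le C(h^2+V/n)$. Here $V$ is chi-squared with $pL$ degrees of freedom, and $L/n\asymp h^2$. ∎

For $k=2$ and fixed $d=s\ge3$, the optimal order is $n^{-2/(d+2/(m+1))}$ under (C). It is $n^{-2/d}$ even when $g$ is linear.

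The truncation used by Kim *et al.* (2007), to the range of the responses in each leaf, does not affect this result. Boxes cut out at most $(n+1)^{2d}$ subsets of the sample. A union bound gives $\|P_t\epsilon\|^2\le Cd\log n$ for all admissible leaves, so (2) bounds all fitted values by a constant $C'$. The chance that some admissible leaf lacks a response above $C'$, or one below $-C'$, is at most $2(n+1)^{2d}(1-c)^{n_0}$. For large $A$ this tends to zero, so truncation never occurs.

### 4.2. *Two coefficients*

If the tree is independent of the errors, $V(T)$ is conditionally chi-squared. Then (1) and the grid above give the optimal order $n^{-2/(D+2)}$ for $p=2$ as well. For arbitrary trees we obtain a weaker bound.

**Theorem 3.** *Let $k=m=1$ and assume (L) or (C). With probability tending to one, $\mathcal R^*\ge c\,d^{-2}n^{-2/(D+1)}$.*

**Proof.** The value of $V(T)$ is determined by the shape, split variables, regressors and leaf counts of $T$. With $L$ leaves there are at most $(4ed^2n/L)^L$ choices. For each choice,
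$$P(V\le x)\le(x/2)^L/L!\le\{ex/(2L)\}^L.$$
Thus, except with probability $2^{-L}$, all admissible trees with $L$ leaves have $V>L^2/(100d^2n)$. Sum over $L\ge M/2$ and apply (1) with $M=n^{D/(D+1)}$. ∎

## 5. Asymptotic behavior of one-regressor trees

In Theorem 3, $D+1$ equals $s+1/2$ under (C) and $s$ under (L). We now show that these exponents can be approached.

**Theorem 4.** *Let $k=m=1$, $s\ge3$ and $\eta>0$, and let the design be uniform. There is a $\kappa=\kappa(s,\eta)$ such that the following holds if $d\ge(\log n)^\kappa$. For every $g\in C^2([0,1]^s)$, with probability tending to one, some admissible tree has*
$$\sup_{\mathbf x}\{\hat g_T(\mathbf x)-g(\mathbf x)\}^2\le n^{-2/(s+1/2)+\eta}.$$
*For linear $g$ the bound is $n^{-2/s+\eta}$. In each case the same bound on $\mathcal R(T)$ is attained by a rule that uses only the data and the identity of the $s$ relevant predictors.*

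The irrelevant predictors supply many independent ways to halve a node. We look for one that allows both halves to be sliced into pieces whose noise nearly vanishes. Doing so distorts the noise inside the pieces, and the main task is to keep this distortion from accumulating. The result of the construction is the following.

**Proposition 1.** *Let $\nu=s-1\ge2$ and $0<\delta<1/(2s)$. There is a $\kappa$ with the following property for large $n$. Take $n$ independent uniform points in a unit cube with coordinates $z_1,\dots,z_\nu$ and $\lfloor(\log n)^\kappa\rfloor$ auxiliary coordinates. Attach independent marks $w_i=\epsilon_i(1,\xi_i)^T$, where $\xi_i$ is uniform on $[-\sqrt3,\sqrt3]$ and independent of $\epsilon_i$. With probability at least $1-1/n$, there is a recursive partition in which every leaf $t$ has $z$-sides at most $n^{-1/s+\delta}$ and satisfies*
$$n|t|\ge n^{1/s-\delta},\qquad\Big|\sum_{i\in t}w_i\Big|\le3(\log n)^{20}.$$

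### 5.1. *Notation and a regularity event*

Put $\ell=\log n$, $\lambda=\ell^{10}$ and $W(t)=\sum_{i\in t}w_i$. The marks have mean zero and identity covariance. All boxes below restrict at most $2\ell$ auxiliary coordinates, so they cut out at most $e^{C\ell^2}$ subsets of the sample. In Sections 5.1–5.3, unnumbered constants depend at most on $s$ unless indicated.

Let $G$ be the event on which the following hold.

- **(G1)** $\max_i|w_i|\le\ell^2$.
- **(G2)** For every box $t$, and for $f(w)=1$, $w$ or $ww^T$,
$$\Big|\sum_{i\in t}f(w_i)-n|t|\,Ef\Big|\le\lambda\sqrt{n|t|+1}.$$
- **(G3)** For every box $t$, coordinate and $y\in\mathbb R^2$, the set $\{x\in[0,1]:|W(t^x)-y|\le\lambda^2\}$ has measure at most $\lambda^7/(n|t|)$. Here $t^x$ is the lower fraction $x$ of $t$ in that coordinate.

We check that $P(G^c)\le e^{-2\ell^2}$ for large $n$. Gaussian tails give (G1).

For (G2), apply Bernstein's inequality at level $e^{-\ell^3}$ to the $e^{C\ell^2}$ boxes with endpoints in $n^{-2}\mathbb Z$. The deviations are at most $C(\sqrt{n|t|\ell^3}+\ell^3)$. Any box differs from one of these only within $C\ell$ grid slabs of width $n^{-2}$. Each slab holds at most $C\ell^3$ points, so by (G1) the additional error is at most $C\ell^8$.

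For (G3), condition on the points. As $x$ increases, $W(t^x)$ traces a planar random walk. After $r$ steps it lies in a given disk of radius $2\lambda^2$ with probability at most $C\lambda^4/r$ (Esseen, 1968). From any start, it therefore makes at most $C\lambda^4\ell$ visits to the disk on average. By the Markov property, it makes more than $C\lambda^4\ell^4$ with probability at most $2^{-\ell^3}$.

Apply this from every step of every such walk, with the disk centered at the current position. It follows that no disk of radius $\lambda^2$ is visited more than $C\lambda^4\ell^4$ times. By (G2), each visit lasts for an $x$-interval of length at most $2\lambda^2/(n|t|)$. This proves (G3).

Fix a small $\theta\in(0,1/4)$ and a large integer $K$. For a node $t$, put $M=n|t|$ and rescale its $z$-coordinates to $[0,1]^\nu$. For a box $Q\subset[0,1]^\nu$, let $W_t(Q)$ be the sum of the marks in $t$ with $z\in Q$, and write
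$$\langle Q\rangle_M=(|Q|+\lambda^2/M)^{1/2-\theta}.$$
We say that $t$ has *profile* $(b_0,\dots,b_\nu)$ if there are functions $f_j:[0,1]\to\mathbb R^2$, with $\int f_j=0$ and $|f_j|\le b_j$, such that
$$\Big|M^{-1/2}W_t(Q)-\sum_{j=1}^\nu\int_Qf_j(z_j)\,dz\Big|\le b_0\langle Q\rangle_M\quad\text{for all }Q.\tag{11}$$
The functions $f_j$ record the distortion left by earlier cuts. On $G$, the root has profile $(2\lambda,0,\dots,0)$.

### 5.2. *Splitting one node*

We use two moves. Both begin with a split $U\le u$ on an auxiliary coordinate, where $u\in[\frac12,\frac12+\lambda^{-3}]$.

- *Halving* stops there. For this move put $J=1$.
- *Slicing in direction $j$* has $J=2K$ and uses points $x_\alpha\in[\alpha/J,\alpha/J+\lambda^{-3}]$, $0<\alpha<J$. It cuts the lower half at $z_j=x_\alpha$ for even $\alpha$, and the upper half at $z_j=x_\alpha$ for odd $\alpha$.

The *share* of a resulting child is its fraction of $|t|$ when $u=1/2$ and $x_\alpha=\alpha/J$.

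**Lemma 3.** *There are constants $C_0=C_0(s)\ge1$ and $C_1,C_2$ depending on $(s,\theta,K)$ such that the following holds for large $n$, with $B=(C_1\log\ell)^{1/2}$.*

*Let $\mathcal F$ be generated by the $z$-coordinates, the marks and some auxiliary coordinates, and suppose that $P(G^c\mid\mathcal F)\le e^{-\ell^2}$. Let $t$ be an $\mathcal F$-measurable box in these coordinates, restricting at most $2\ell-1$ auxiliary ones, with $M\ge n^{1/(2s)}$ and profile $b$. For slicing, assume $b_0\le11B$ and $b_j\le B$.*

*For a new auxiliary coordinate $U$, with conditional probability at least $\ell^{-C_2}$, the move can be made so that every child $t'$ satisfies*
$$|W(t')-\operatorname{share}(t')\,W(t)|\le\lambda^2$$
*and has the following profile:*

- *after halving, $b_0'=0.8b_0+2B$ and $b_{j'}'=0.8b_{j'}$ for $j'\ge1$;*
- *after slicing, $b_0'=C_0K^\theta B$, $b_j'=C_0\sqrt K\,B$, and $b_{j'}'=C_0b_{j'}/\sqrt K$ for $j'\ne0,j$.*

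**Proof.** We combine two classical devices: a change of measure, and the comparison of a hitting probability with an occupation time. The parts of $G$ determined by $\mathcal F$ hold, because $P(G\mid\mathcal F)>0$. Sums below are over points of $t$. For halving, $j$ is arbitrary.

*Step 1. Change the measure.* For $0\le\alpha\le J$, define
$$E_\alpha=(-1)^{\alpha+1}\{W_t(z_j\le\alpha/J)-(\alpha/J)W(t)\}.$$
Note that $E_0=E_J=0$. Let $v(x)=J(E_\alpha-E_{\alpha-1})/M$ on $((\alpha-1)/J,\alpha/J]$. For halving, $v=0$. For slicing, the $f_{j'}$ with $j'\ne j$ integrate to zero over these slabs, so (11) gives $|v|\le CKB/\sqrt M$.

Put $a_i=v(z_{ij})^Tw_i$. By (G1) and (G2), $\max|a_i|=o(1)$ and $\sum a_i^2\le CK^2B^2$. Also, uniformly in $Q$,
$$\sum_{z_i\in Q}a_iw_i=M\int_Qv(z_j)\,dz+o(1)\sqrt{M|Q|+1}.\tag{12}$$

Let $P^*$ be the conditional law modified so that each $U_i$, $i\in t$, has density $1+a_i$ on $[0,\frac12]$ and $1-a_i$ on $(\frac12,1]$. The likelihood ratio has second moment $\prod(1+a_i^2)$. So for every event $\mathcal E$,
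$$P^*(\mathcal E)^2\le e^{CK^2B^2}P(\mathcal E\mid\mathcal F).\tag{13}$$
In particular, $P^*(G^c)\le e^{-\ell^2/3}$.

*Step 2. Estimate the chance that given cuts work.* Put $x_0=0$ and $x_J=1$. Let $S_\alpha$ be the sum of the marks with $z_j\le x_\alpha$ and $U\le u$. Define targets
$$y_\alpha=\begin{cases}\alpha W(t)/(2J),&\alpha\text{ even or }\alpha=J,\\ W_t(z_j\le x_\alpha)-\alpha W(t)/(2J),&\text{otherwise.}\end{cases}$$
Call $(u,x_1,\dots,x_{J-1})$ *good* if $|S_\alpha-y_\alpha|\le J\lambda$ for all $\alpha$. Good cuts give each child its share of $W(t)$ to within $2J\lambda\le\lambda^2$.

We have
$$E^*S_\alpha=uW_t(z_j\le x_\alpha)+(1-u)\sum_{z_{ij}\le x_\alpha}a_iw_i.$$
By (12), this equals $y_\alpha+o(\sqrt M)$ when $u=1/2$ and $x_\alpha=\alpha/J$. By (G2) and (12), the same is true throughout the windows of length $\lambda^{-3}$. The increments $\Delta_\alpha=(S_\alpha-y_\alpha)-(S_{\alpha-1}-y_{\alpha-1})$ are therefore independent, with means $o(\sqrt M)$ and covariances $M\{I+o(1)\}/(4J)$.

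Let $\chi(x)=(1-|x|^2)\varphi(x)^2$ on $\mathbb R^2$. Here $\varphi$ is a real Schwartz function with $|\varphi|\le1$ and compactly supported Fourier transform, scaled so that $\int\chi>0$. Then $\chi$ lies below the indicator of the unit disk.

The transform of $\chi(\cdot/\lambda)$ is supported where $|\omega|\le C/\lambda$. There $\max_i|\omega^Tw_i|=o(1)$, so the characteristic function of $\Delta_\alpha$ has modulus at most $e^{-cM|\omega|^2/J}$. Fourier inversion, the Lindeberg central limit theorem and dominated convergence give
$$P^*(|\Delta_\alpha|\le\lambda)\ge E^*\chi(\Delta_\alpha/\lambda)=\{1+o(1)\}\frac{2J\lambda^2}{\pi M}\int\chi\ \ge\frac1M.$$
The estimate is uniform, since the argument applies along any sequence of nodes and cuts. Each cut vector is thus good with probability at least $M^{-J}$.

*Step 3. Show that good cuts exist.* The $J$-dimensional measure of the set of good vectors has expectation at least $(\lambda^3M)^{-J}$, and it never exceeds one.

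On $G$, the condition for $\alpha=J$ confines $u$ to a set of measure at most $\lambda^7/M$, by (G3). Given $u$, applying (G3) to the appropriate half confines each $x_\alpha$ to a set of measure at most $3\lambda^7/M$. So on $G$ the good set has measure at most $(3\lambda^7/M)^J$. Since $P^*(G^c)$ is smaller than every power of $1/n$,
$$P^*(G\text{ holds and good cuts exist})\ge\lambda^{-11J}.\tag{14}$$

*Step 4. Control the new fluctuations.* Define
$$\Xi(Q)=\sum_{z_i\in Q}w_i\{1(U_i\le\tfrac12)-(1+a_i)/2\}.$$
Under $P^*$, its coordinates have sub-Gaussian increments in the metric $(\sum_{z_i\in Q\triangle Q'}|w_i|^2)^{1/2}$.

For an integer $\beta\ge-1$, consider the boxes with $|Q|+\lambda^2/M\le2^{-\beta}$. By (G2), they have $\sum_{z_i\in Q}|w_i|^2\le CM2^{-\beta}$. The bounds of Haussler and Dudley show that on this class
$$\sup|\Xi(Q)|\le C(M2^{-\beta})^{1/2}(\sqrt{\beta+2}+y),$$
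except with probability $Ce^{-y^2}$. Take $y=cB2^{\theta\beta}$ and sum over $\beta$. Since $B\to\infty$, we get $|\Xi(Q)|\le\frac12B\sqrt M\langle Q\rangle_M$ for all $Q$, except with probability $e^{-cB^2}$. Choose $C_1$ so that this is at most half the bound in (14).

By (13), this estimate and the event in (14) hold together with original conditional probability at least $\ell^{-C_2}$. On that event, (G2) bounds the sum of the marks with $z\in Q$ and $\frac12<U\le u$ by $2\sqrt M\langle Q\rangle_M$. Together with (12), this shows that the two halves satisfy
$$\Big|W_{\rm half}(Q)-\tfrac12W_t(Q)\mp\tfrac M2\int_Qv(z_j)\,dz\Big|\le B\sqrt M\langle Q\rangle_M.\tag{15}$$

*Step 5. Compute the profiles.* For halving, $v=0$ and a child has $M'=\{\frac12+o(1)\}M$. Dividing (15) by $\sqrt{M'}$ gives the stated profile.

For slicing, a child has relative width $\gamma\in[1/(3K),2/K]$ and $M'=\{\frac12+o(1)\}\gamma M$. A box $Q'$ in its coordinates corresponds to a box $Q$ with $|Q|=\gamma|Q'|$ and $\langle Q\rangle_M\le\gamma^{1/2-\theta}\langle Q'\rangle_{M'}$.

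Insert (11) into (15) and divide by $\sqrt{M'}$. The remainder is at most $CK^\theta B\langle Q'\rangle_{M'}$. The functions $f_{j'}$, $j'\ne j$, and the restriction of $f_j\pm\sqrt Mv$ are multiplied by $\frac\gamma2\sqrt{M/M'}\le C/\sqrt K$. The new $j$th function is thus bounded by $C\sqrt KB$.

It remains to center this function. As the cuts are good, $|W(t')|\le|W(t)|/J+\lambda^2\le CB\sqrt{M'}$. Taking $Q'=[0,1]^\nu$ therefore shows that its mean has norm at most $CK^\theta B$. Since $|Q'|\le\langle Q'\rangle_{M'}$, the mean can be moved into the remainder. ∎

### 5.3. *Growing the tree*

**Proof of Proposition 1.** Let $r$ be the least integer with $0.8^rC_0K^\theta\le1$. Choose $\theta$ small and then $K$ large, so that $(r+2)\log3/\log K<\delta/2$. Let $H$ be the largest multiple of $\nu$ with $K^H\le n^{\nu/s}$. A *round* applies one move to every current node.

*Step 1.* Perform $\lceil\log(2\lambda)/\log1.25\rceil$ rounds of halving.

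*Step 2.* Perform one round of slicing, followed by $r$ rounds of halving.

*Step 3.* Repeat Step 2 until it has been done $H$ times, cycling through the directions $1,\dots,\nu$.

Every node produced has
$$M\ge n\ell^{-C}3^{-(r+2)H}K^{-H}\ge n^{1/s-\delta}.$$
Each round multiplies volumes by at most $\frac12+o(1)$, so there are at most $2\ell-1$ rounds. The final $z$-sides are at most $(2/K)^{H/\nu}\le n^{-1/s+\delta}$.

Suppose that all moves succeed in the sense of Lemma 3. After Step 1, $b_0\le11B$ and the other entries vanish. An application of Step 2 in direction $j$ restores $b_0\le11B$, leaves $b_j\le\sqrt KB$, and divides the other entries by at least $\sqrt K$. So among $b_1,\dots,b_\nu$, only the entry for the direction just sliced can exceed $B$. As $\nu\ge2$, the next direction is different, and the hypotheses of Lemma 3 persist.

All shares are at most $1/2$, and their product along a path is at most $K^{-H}\le K^\nu n^{-2/3}$. On $G$, the sum at the root has norm at most $2\lambda\sqrt n$. Hence every leaf has $|W(t)|\le2\lambda^2+o(1)$.

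Finally, give each round its own pool of $\lceil\ell^{C_2+2}\rceil$ auxiliary coordinates. Taking $\kappa=C_2+4$ supplies enough. Let $\mathcal F$ contain the $z$-coordinates, the marks and the earlier pools. By Markov's inequality, $P(G^c\mid\mathcal F)\le e^{-\ell^2}$ except with probability $e^{-\ell^2}$.

Success at a node with a given coordinate depends only on $\mathcal F$ and that coordinate. The attempts within a pool are thus conditionally independent, and all fail with probability at most $e^{-\ell^2}$. A union bound over the rounds and their at most $n$ nodes completes the proof. ∎

### 5.4. *Accuracy of the fitted tree*

**Proof of Theorem 4.** Let $h=n^{-1/(s+1/2)}$ and divide $x_s$ into $\lceil h^{-1/2}\rceil$ equal intervals. For linear $g$, let $h=n^{-1/s}$ and use one interval. In either case, with probability tending to one, every resulting slab has of order $h^{-s}$ observations.

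Condition on slab membership. Apply Proposition 1 within each slab, with $z=(x_1,\dots,x_{s-1})$ and with $\xi$ the standardized value of $x_s$. Irrelevant predictors serve as auxiliary coordinates, after increasing $\kappa$ by one. The total failure probability is $O(h^{s-1/2})$. Use $x_s$ as the regressor in every leaf.

By Lemma 1, the tree is admissible and $N_t\ge ch^{-1+s\delta}$. By Taylor's theorem, $g$ is within $Ch^{1-s\delta}$ of a linear function of $x_s$ on each leaf. Lemma 1 also shows that the Gram matrix of $(1,\xi)$ on a leaf is at least $N_tI/\Lambda$, so $\|P_t\epsilon\|^2\le\Lambda|W(t)|^2/N_t$. Inequality (2) now yields
$$\sup_t(\hat g_T-g)^2\le C(\log n)^{40}h^{2-2s\delta}.$$
For small $\delta$ and large $n$, this is at most $h^2n^{\eta/2}$.

To obtain a rule based on the data, first form a pilot estimate $\tilde g$. Fit a multiple linear model in $x_1,\dots,x_s$ on each cell of a grid of side about $n^{-1/(s+4)}$. The calculation in Theorem 2 gives squared error $O_P(n^{-4/(s+4)})$, which is $O_P(h^2)$ because $s\ge3$. In the linear case use one global fit, with error $O_P(1/n)$.

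Now choose an admissible one-regressor tree whose fit minimizes the $L^2$ distance to $\tilde g$ to within $1/n$. The triangle inequality gives $\mathcal R(T)\le h^2n^\eta$ with probability tending to one. ∎

## 6. Conclusions

We asked how much better splits could improve trees whose leaf models can be plotted. Under our assumptions and in fixed dimension, they gain at most a constant factor over a grid for the two-regressor and one-regressor quadratic models. With polylogarithmically many irrelevant predictors, they gain at most a power of $\log n$. In that same setting, with a uniform design and $s\ge3$, the one-regressor linear model gains a power of $n$. Honesty is therefore dispensable in the lower bound when $p\ge3$ and essential when $p=2$.

Three limitations remain. First, Theorem 4 needs a growing number of irrelevant predictors, and we do not know whether Theorem 3 is sharp in fixed dimension. Second, we make no claim that the rule in Theorem 4 is computationally practical. Third, Theorem 2 concerns recursive partitions in which every leaf keeps exactly $k$ regressors. It does not cover stepwise fits that drop regressors in some leaves, and Theorem 4 shows that its lower bound fails if regressors may be dropped freely.
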